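\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Elementary Capacity Bounds for Hyperbolic Neural Network Representations of Trees via Depth-First Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Kratsios, Hong and S\'aez de Oc\'ariz Borde that hyperbolic neural networks (HNNs) represent every finite weighted tree with distortion arbitrarily close to $1$, at a network size that does not depend on the distortion. The embedding is a running sum over a depth-first list of the nodes. It is verified by comparing a sum of positive numbers with its largest term. The proof also gives a stronger statement. At every curvature $\kappa<0$, an HNN with a single hidden layer of $N$ neurons represents any given $N$-node tree so that no distance shrinks and none grows by more than $2\log(N)/\sqrt{|\kappa|}$.
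\end{abstract}

\noindent\textbf{Keywords:} Hyperbolic Neural Networks, Tree Metrics, Metric Embeddings, Memorization.

\noindent\textbf{MSC (2020):} 68T07, 30L05, 68R12, 05C05.

\section{Introduction}

Hierarchical data are naturally described by trees, and trees fit far better into hyperbolic space than into Euclidean space of the same dimension. Hyperbolic neural networks (HNNs) \cite{Ganea} were designed to exploit this. Kratsios, Hong and S\'aez de Oc\'ariz Borde \cite[Theorem 4.2]{KHS} proved that they can do so: given a finite pointcloud carrying a weighted tree and any $\lambda>1$, some HNN reproduces all tree distances within a factor $\lambda$ in a sufficiently curved hyperbolic space, and the size of the network is bounded independently of $\lambda$.

The difficulty lies in finding the embedding. In \cite{KHS}, the tree is realized as an $\R$-tree, placed inside a universal $\R$-tree, and then embedded at infinity in hyperbolic space. The last two steps are theorems of Dyubina and Polterovich \cite{DP}, whose proofs use Zorn's lemma and comparison geometry. A deep network from \cite{KDD} then memorizes the result.

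The shortest alternative we know of in the literature is to combine Sarkar's embedding \cite{Sarkar} with the shallow interpolation of Zhang et al.\ \cite{Zhang}. Sarkar's construction remains the standard one; see \cite{Sala,RV,Alvarado}. It moves each node to the origin by an isometry and spreads its children over disjoint cones. One must then choose a scale that keeps the cones apart, and show that the resulting broken geodesics lose little length at their corners.

In this paper, we replace this geometry by one formula. List the nodes in depth-first order and put $\tau=\sqrt{|\kappa|}$. In the upper half-plane,
\begin{quote}
\emph{place a node at distance $h$ from the root at height $e^{-\tau h}$, and to the right of the preceding node by the height of its parent.}
\end{quote}
The horizontal gap between two nodes is then a sum of fewer than $N$ positive terms, and the largest term is the height of their lowest common ancestor. Substituting this into the distance formula finishes the argument. No angles, geodesics or limits occur, and the distance formula is the only fact about hyperbolic space that the embedding uses.

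The closest antecedent is a remark in \cite[Section 3.2]{DP}; see also \cite{PS}. There, a point of the universal tree is a function $g$ on $[0,h)$ recording the branches taken. It is sent to the point with polar radius $\tau h$ and angle $2\pi g(0)+\int_0^h e^{-\tau t}g(t)\,dt$, and the asymptotic verification as $\tau\to\infty$ is omitted. Thus, recording a branching at depth $t$ by a displacement of size $e^{-\tau t}$ is an old idea; it also underlies Brumfiel's non-Archimedean tree \cite{Brumfiel}. Our change is to sum over \emph{all earlier nodes} rather than along the path from the root. Branch labels become unnecessary and no terms can cancel, so the estimate holds for every $\tau$.

The other ingredients are known as well. Lowest common ancestors are range minima of depth along a depth-first traversal \cite{BFC}, and adding up consecutive gaps is a familiar way to embed an ultrametric in a line; compare \cite{Matousek}. Our memorization step is the argument of \cite[Theorem 1]{Zhang}, together with the cancellation of exponential and logarithmic maps used in \cite{Ganea,KHS}. What we contribute is the depth-first embedding and its additive estimate, of which we know no earlier statement. Everything needed for the theorem is proved below.

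\paragraph{Outline}
Sections~\ref{s:Model} and~\ref{s:Trees} fix the definitions. Section~\ref{s:Result} states the theorem and compares it with the original. Section~\ref{s:Proof} contains the proof, and Section~\ref{s:Conclusion} concludes.

\section{The Network Model}
\label{s:Model}

We use the model of \cite[Section 2]{KHS}, with the standard formulas for the distance and the exponential map.\footnote{These two formulas are misprinted in \cite{KHS}; for instance, $\cosh$ appears in place of its inverse. We have also made the indexing of the layer dimensions consistent.}

\subsection{Hyperbolic Space and Its Coordinates}

For $p,q\in\R^{d+1}$, write $[p,q]=p_{d+1}q_{d+1}-\sum_{i=1}^d p_iq_i$. Given $\kappa<0$, put $\tau=\sqrt{|\kappa|}$. The space $\Hy^d_\kappa$ is the set $\Hy^d=\{p:[p,p]=1,\ p_{d+1}>0\}$ with the metric defined by
\[
  \cosh\big(\tau\, d_\kappa(p,q)\big)=[p,q].
\]
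For $d\ge2$, the usual half-plane coordinates $x\in\R$, $y>0$ are given by
\[
  \Psi(x,y)=\frac1{2y}\big(2x,\ x^2+y^2-1,\ 0,\dots,0,\ x^2+y^2+1\big)\in\R^{d+1}.
\]
Expanding the product gives
\begin{equation}
\label{eq:halfplane}
  2\,\big[\Psi(x,y),\Psi(x',y')\big]=\frac{(x-x')^2+y^2+y'^2}{yy'}.
\end{equation}
Taking $(x',y')=(x,y)$ shows that $\Psi(x,y)\in\Hy^d$.

\subsection{Hyperbolic Neural Networks}

The exponential map at the origin $\mathbf 1_m=(0,\dots,0,1)$ of $\Hy^m$ is the bijection
\[
  E:\R^m\to\Hy^m,\qquad E(z)=\Big(\frac{\sinh\|z\|}{\|z\|}\,z,\ \cosh\|z\|\Big),\qquad E(0)=\mathbf 1_m.
\]
For a \emph{hyperbolic bias} $c\in\Hy^m$, let $E_c:\R^m\to\Hy^m$ be parallel transport from $\mathbf 1_m$ to $c$ followed by the exponential map at $c$. We will only need $E_{\mathbf 1_m}=E$.

\begin{definition}[HNNs, after \cite{KHS}]
An HNN with layer dimensions $n=d_0,d_1,\dots,d_{I+1}=d$, where $I\ge1$, is a map $f:\R^n\to\Hy^d$ of the form
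\begin{align*}
  z^{(0)}&=E_{c^{(0)}}(z),\\
  z^{(i)}&=E_{c^{(i)}}\Big(\ReLU\big(A^{(i)}E_{c^{(i-1)}}^{-1}(z^{(i-1)})+b^{(i)}\big)\Big)\qquad(1\le i\le I),\\
  f(z)&=E_{c^{(I+1)}}\Big(A^{(I+1)}\big(E_{c^{(I)}}^{-1}(z^{(I)})+b^{(I+1)}\big)\Big).
\end{align*}
Here $A^{(i)}\in\R^{d_i\times d_{i-1}}$, the $b^{(i)}$ are vectors of matching size, $c^{(i)}\in\Hy^{d_i}$, and $\ReLU(t)=\max\{0,t\}$ acts coordinatewise. The \emph{depth} is $I+1$, the \emph{width} is $\max_i d_i$, and the \emph{trainable parameters} are the non-zero entries of all the $A^{(i)}$, $b^{(i)}$ and $c^{(i)}$.
\end{definition}

Take $I=1$ and $b^{(2)}=0$, and put the three hyperbolic biases at the origins. Then, for any $A\in\R^{N\times n}$, $b\in\R^N$ and $B\in\R^{d\times N}$, the map
\begin{equation}
\label{eq:shallow}
  f(z)=E\big(B\,\ReLU(Az+b)\big)
\end{equation}
is an HNN of depth $2$ and width $\max\{n,N,d\}$, with at most $(n+d+1)N+3$ trainable parameters.

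\section{Latent Trees and Their Representations}
\label{s:Trees}

A \emph{latent tree structure} $\T$ on a finite set $V\subset\R^n$ is a tree with node set $V$ and positive edge weights. The weights need not be related to Euclidean distances. The distance $d_\T(u,v)$ is the total weight of the path from $u$ to $v$. The \emph{distortion} of an injective map from $V$ to a metric space is $\beta/\alpha$, where $\alpha$ and $\beta$ are the smallest and largest factors by which it multiplies a non-zero distance.

Once a root is chosen, we write $h(v)$ for the distance from the root to $v$, and we count each node among its own ancestors and descendants. The path from $u$ to $v$ ascends to their lowest common ancestor $w$ and then descends, so
\begin{equation}
\label{eq:tree}
  d_\T(u,v)=h(u)+h(v)-2h(w).
\end{equation}
A \emph{depth-first list} of $V$ consists of the root followed by the subtrees of its children, one after another, each listed by the same rule. By construction,
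\begin{equation}
\label{eq:block}
  \text{the descendants of any node form a consecutive block that starts with that node.}
\end{equation}

\section{The Representation Result}
\label{s:Result}

\begin{thm}[Shallow HNNs Represent Latent Trees Almost Isometrically]
\label{thm:Main}
Let $n\ge1$ and $d,N\ge2$, and let $\T$ be a latent tree structure on an $N$-point set $V\subset\R^n$. For every $\kappa<0$, there is an HNN $f:\R^n\to\Hy^d_\kappa$ of depth $2$ and width $\max\{n,N,d\}$, with at most $(n+d+1)N+3$ trainable parameters, such that
\begin{equation}
\label{eq:additive}
  d_\T(u,v)\le d_\kappa\big(f(u),f(v)\big)\le d_\T(u,v)+\frac{2\log N}{\sqrt{|\kappa|}}\qquad(u,v\in V).
\end{equation}
In particular, let $\lambda>1$ and let $\delta$ be the smallest edge weight. If $\sqrt{|\kappa|}\ge\frac{2\log N}{(\lambda-1)\delta}$, then
\begin{equation}
\label{eq:multiplicative}
  d_\T(u,v)\le d_\kappa\big(f(u),f(v)\big)\le\lambda\,d_\T(u,v)\qquad(u,v\in V).
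\end{equation}
\end{thm}

This contains \cite[Theorem 4.2]{KHS} in full. That theorem concerns trees of degree at least $2$. It asserts \eqref{eq:multiplicative} for some $\kappa<0$, with the weaker lower bound $\lambda^{-1}d_\T$ and with the size bounds recalled in Table~\ref{tab:Complexity}. Our three size bounds do not involve $\lambda$, and each lies within the corresponding original bound.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
 & \textbf{\cite[Theorem 4.2]{KHS}} & \textbf{Theorem~\ref{thm:Main}}\\
\midrule
Depth & $\widetilde{\mathcal O}(N^{3/2})$ & $2$\\
Width & $n(N-1)+\max\{d,12\}$ & $\max\{n,N,d\}$\\
Trainable parameters & $\widetilde{\mathcal O}\big(\max\{n,d\}\,d^2N^3(d+\sqrt N)\big)$ & $(n+d+1)N+3$\\
Sufficient $\sqrt{|\kappa|}$ & not quantified & $2\log(N)/((\lambda-1)\delta)$\\
\bottomrule
\end{tabular}
\caption{Bounds for the representing HNN. The symbol $\widetilde{\mathcal O}$ hides logarithmic factors, one of which involves the Euclidean aspect ratio of $V$.}
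\label{tab:Complexity}
\end{table}

\begin{remark}[The Euclidean Contrast]
The Euclidean lower bound \cite[Theorem 4.1]{KHS} is a separate result and is not used here. It should be read as a worst case over trees with $L$ leaves. For the star with $L$ unit edges, any embedding in $\R^d$ has distortion $\beta/\alpha\ge L^{1/d}-1$, since the open balls of radius $\alpha$ around the leaves are disjoint and lie in one ball of radius $\alpha+\beta$. No such bound holds for every tree: the comb with spine $(k,0)$ and leaves $(k,1)$, $1\le k\le L$, sits in $\R^2$ with distortion at most $3$.
\end{remark}

\section{Theoretical Analysis}
\label{s:Proof}

\subsection{Proof of Theorem~\ref{thm:Main}}

The theorem follows from two lemmata, both proved in Section~\ref{s:Details}.

\paragraph{Step 1 - Memorizing with One Hidden Layer}

\begin{lem}[Shallow Memorization]
\label{lem:Memory}
Let $V\subset\R^n$ have $N$ points. Every map $f^\star:V\to\Hy^d$ is the restriction of an HNN of the form \eqref{eq:shallow}.
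\end{lem}

\paragraph{Step 2 - Writing Down the Embedding}

Root $\T$ at any node, and let $v_1,\dots,v_N$ be a depth-first list of $V$. For $k\ge2$, let $p_k$ be the parent of $v_k$. With $\tau=\sqrt{|\kappa|}$, define
\begin{equation}
\label{eq:embedding}
  y(v)=e^{-\tau h(v)},\qquad x_j=\sum_{1<k\le j}y(p_k),\qquad f^\star(v_j)=\Psi\big(x_j,\,y(v_j)\big).
\end{equation}

\begin{lem}[The Depth-First Embedding]
\label{lem:Embedding}
The map $f^\star$ in \eqref{eq:embedding} satisfies \eqref{eq:additive}.
\end{lem}

\paragraph{Step 3 - Implementing the Embedding}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
By Lemma~\ref{lem:Memory}, an HNN of the form \eqref{eq:shallow}, hence of the stated size, agrees on $V$ with the map \eqref{eq:embedding}. By Lemma~\ref{lem:Embedding}, it satisfies \eqref{eq:additive}. Under the stated condition on $\kappa$, the additive error is at most $(\lambda-1)\delta\le(\lambda-1)d_\T(u,v)$ for $u\ne v$. This gives \eqref{eq:multiplicative}, the case $u=v$ being trivial.
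\end{proof}

\subsection{Proofs of the Lemmata}
\label{s:Details}

\begin{proof}[Proof of Lemma~\ref{lem:Memory}, following \cite{Zhang}]
Choose $a\in\R^n$ outside the finitely many hyperplanes $(u-v)^\perp$, where $u\neq v$ lie in $V$. Enumerate $V$ as $u_1,\dots,u_N$ so that the numbers $s_j=\langle a,u_j\rangle$ strictly increase, and put $s_0=s_1-1$. Define $A$ and $b$ by
\[
  \Phi(z)=\ReLU(Az+b)=\big(\ReLU(\langle a,z\rangle-s_{k-1})\big)_{k=1}^N .
\]
The $k$-th coordinate of $\Phi(u_j)$ is positive for $k\le j$ and zero for $k>j$. Hence $\Phi(u_1),\dots,\Phi(u_N)$ is a basis of $\R^N$. Let $B$ be the linear map sending each $\Phi(u_j)$ to $E^{-1}(f^\star(u_j))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Embedding}]
Fix $i<j$, and let $w$ be the lowest common ancestor of $v_i$ and $v_j$. Note that $y\le y(w)$ on the descendants of $w$.

\medskip
\noindent\textit{Step 1 - The Largest Term of $x_j-x_i=\sum_{i<k\le j}y(p_k)$ Is $y(w)$}

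\noindent By \eqref{eq:block}, each $v_k$ with $i<k\le j$ is a descendant of $w$ other than $w$. So $p_k$ is a descendant of $w$, and $y(p_k)\le y(w)$. Since $v_j\ne w$, some child $v_m$ of $w$ is an ancestor of $v_j$. The block of $v_m$ contains $v_j$, but it does not contain $v_i$, because $w$ is the lowest common ancestor. Thus $i<m\le j$, and the term $y(p_m)=y(w)$ occurs in the sum. All terms are positive, so
\begin{equation}
\label{eq:gap}
  y(w)\le x_j-x_i\le(N-1)\,y(w).
\end{equation}

\medskip
\noindent\textit{Step 2 - Substituting into the Distance Formula}

\noindent Put $D=\tau\,d_\T(v_i,v_j)$ and $\rho=\tau\,d_\kappa(f^\star(v_i),f^\star(v_j))$, and write $y_i=y(v_i)$ and $y_j=y(v_j)$. By \eqref{eq:tree} and \eqref{eq:halfplane},
\[
  e^{D}=\frac{y(w)^2}{y_iy_j},\qquad 2\cosh\rho=\frac{(x_j-x_i)^2+y_i^2+y_j^2}{y_iy_j}.
\]
Now \eqref{eq:gap}, the bounds $2y_iy_j\le y_i^2+y_j^2\le2y(w)^2$, and $N\ge2$ give
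\[
  2\cosh D\ \le\ e^D+2\ \le\ 2\cosh\rho\ \le\ \big((N-1)^2+2\big)e^D\ \le\ N^2e^D .
\]
Since $\cosh$ increases on $[0,\infty)$ and $e^\rho\le2\cosh\rho$, we obtain $D\le\rho\le D+2\log N$. Dividing by $\tau$ yields \eqref{eq:additive}.
\end{proof}

\section{Conclusion}
\label{s:Conclusion}

The representation theorem for HNNs reduces to one running sum and one triangular linear system. The proof also shows why accuracy costs nothing in network size. The hidden layer depends only on the pointcloud, while the tree, the curvature and $\lambda$ affect only the entries of the output matrix $B$.

Sarkar's longer construction retains two advantages that lie outside the theorem of \cite{KHS}. It produces a Delaunay embedding, and its scale involves the logarithm of the maximum degree where ours involves $\log N$. Finally, as in \cite{KHS}, we count real parameters and not bits; the precision that hyperbolic embeddings require is studied in \cite{Sala}.

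\end{document}
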